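# Near-Optimal Quantum Maximization of Monotone Gross Substitutes with Polylogarithmically Many Value Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a monotone gross-substitutes valuation on $n$ elements can be maximized to within a factor $1-\varepsilon$, subject to any matroid known to the algorithm, with $\operatorname{poly}(\log n,1/\varepsilon)$ quantum queries to an exact value oracle. Only queries are counted. The bound holds for every rank. In contrast, a cardinality budget $k=o(n)$ requires $\widetilde\Omega(n)$ classical queries for additive objectives, and $\Omega(\sqrt{n/k})$ quantum queries for general submodular objectives. As consequences, polylogarithmically many queries per bidder give a near-optimal allocation among monotone gross-substitutes bidders, and polylogarithmically many rank queries find an exact basis of an arbitrary matroid. We also prove that polynomial dependence on $1/\varepsilon$ is necessary, and that $\Omega(n^{1/4})$ queries are needed if the constraint is itself hidden behind a rank oracle.

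The quantum component is an approximate reverse-greedy ordering, which works for every submodular function with bounded marginals. Random sampling and an ascending auction confine the effect of its errors to a set that is not much larger than the solution.

## 1 Introduction

A valuation has the gross-substitutes property if raising some prices never makes the buyer give up an item whose price is unchanged [KC82]. Such valuations are submodular, and they coincide with the $\mathrm M^\natural$-concave functions of discrete convex analysis [FY03]. They include additive, unit-demand and assignment valuations, as well as weighted matroid rank functions.

Let $f$ be a monotone gross-substitutes valuation on an $n$-element set $N$, with $f(\varnothing)=0$, and let $\mathcal M$ be a matroid on $N$. We study

$$\mathrm{OPT}=\max\{f(I): I\text{ is independent in }\mathcal M\}.$$

This problem contains selection under a cardinality budget, weighted matroid intersection, and welfare maximization among gross-substitutes bidders. It is solvable exactly in polynomial time [Mur03]. We ask how many values of $f$ are needed to come close to the optimum.

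**Classical query complexity.** Almost linearly many queries are necessary even for additive objectives. Babaioff, Dobzinski and Kupfer [BDK22] prove an $\Omega(n/\log n)$ bound for finding a best $k$-set. Peng and Rubinstein [PR25] prove an $\Omega(n/\log^2n)$ bound for every constant approximation ratio when $k=o(n)$.

**Quantum value queries and the density barrier.** Jiang, Sun, Yao, Ye, Zhang and Zhang [JSY+26] showed that one phase state gives a sample of marginal information for every element at once. For monotone submodular maximization with budget $k$, they obtain ratio $1-1/e-\varepsilon$ with $\widetilde O_\varepsilon(\min\{\sqrt n,n/k\})$ queries. This is polylogarithmic only when $k$ is within a polylogarithmic factor of $n$. Some such restriction is necessary: their Theorem 1.4 gives an $\Omega(\sqrt{n/k})$ quantum lower bound for capped additive functions.

At the other extreme, an additive function can be learned outright by Fourier sampling [BV97, Jor05]. This approach fails for gross substitutes, since even a matroid can require exponentially many bits to describe. We show that the density barrier nevertheless disappears for the whole class.

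### 1.1 Our results

All results use the exact reversible value oracle of [JSY+26], recalled in Section 2. Query bounds hold on every execution path. They do not bound running time, and we have not optimized the exponents.

**Theorem 1.1.** *Let $f$ be a monotone gross-substitutes valuation with $f(\varnothing)=0$, given by a value oracle, and let $\mathcal M$ be a known matroid. For $0<\varepsilon<1/2$, a quantum algorithm making $(\varepsilon^{-1}\log n)^{O(1)}$ value queries returns an independent set $I$ that satisfies $f(I)\ge(1-\varepsilon)\mathrm{OPT}$ with probability at least $2/3$. The exponent is an absolute constant.*

For fixed $\varepsilon$, this and [PR25] give an exponential separation at every budget $k=o(n)$, including $k=1$.

**Corollary 1.2.** *Consider $b$ bidders with normalized monotone gross-substitutes valuations on $m$ items. With $(\varepsilon^{-1}\log(2bm))^{O(1)}$ quantum value queries to each bidder, one finds with probability at least $2/3$ an allocation whose welfare is at least $1-\varepsilon$ times the optimum.*

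For finding a basis of a matroid, the approximation loss can be removed.

**Theorem 1.3.** *Given the rank oracle of an arbitrary matroid on $n$ elements, a quantum algorithm finds a basis with probability at least $2/3$ using $O(\log^{11}n)$ queries. Classical randomized algorithms need $\Omega(n/\log n)$ rank queries.*

These results rest on a primitive that does not need the substitutes property. Given an ordering $e_1,\dots,e_m$ of a set $X$, let $Z_i=\{e_i,\dots,e_m\}$. Think of the elements as being deleted in this order, and write $g(e\mid T)=g(T+e)-g(T)$. Call $e_i$ *$\delta$-accurate* for $g$ if

$$g(e_i\mid Z_i-e_i)\le\min_{a\in Z_i}g(a\mid Z_i-a)+\delta .$$

**Theorem 1.4.** *Let $g$ be submodular on $X\subseteq N$, with all marginals in $[-1,1]$, and let $0<\delta\le1/2$. With $O(\delta^{-5}\log^4(n/\delta))$ quantum value queries, one can sample an ordering of $X$ in which each fixed element is $\delta$-accurate with probability at least $1-\delta$.*

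The lower bound of [JSY+26] shows that Theorem 1.1 does not extend to all monotone submodular functions. Two other features of the theorem are also necessary.

**Theorem 1.5.** *Consider quantum algorithms with success probability at least $2/3$.*

1. *For $0<\varepsilon\le1/6$, ratio $1-\varepsilon$ for monotone gross substitutes requires $\Omega(\min\{\sqrt n,\varepsilon^{-1/2}\})$ value queries, even with budget $k=1$.*
2. *If the constraint is accessible only through its rank oracle, any positive ratio requires $\Omega(n^{1/4})$ queries in total. This holds even when the constraint has rank one and $f$ is the rank function of a rank-one matroid.*

### 1.2 Related work

**Gross substitutes.** Kupfer, Qian, Balkanski and Singer [KQBS20] obtain ratio $1-\varepsilon$ under a cardinality budget in logarithmically many rounds, using polynomially many classical queries. The algorithm of [BDK22] finds a best $k$-set for a weighted matroid rank function with polylogarithmically many queries, but it uses the stronger demand oracle.

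**Matroid intersection.** Classical approximation schemes use nearly linearly many oracle calls [CLS+19, BT24, HK26]. Our auction follows Kelso and Crawford [KC82], with batched price updates as in Blikstad and Tu [BT24]. The latter also shrink the ground set before running an auction, using Quanrud's sparsification [Qua24]. That step makes at least linearly many queries, so we need a different reduction.

**Quantum algorithms.** Lee, Santha and Zhang [LSZ21] find a spanning forest with polylogarithmically many cut queries. Quantum algorithms are also known for deciding matroid properties [HLL21], for identifying matroids with two bases [HZL22], and for minimum-weight bases of a known matroid with queries to individual weights [LS26]. We know of no earlier polylogarithmic query bound for the problems in Theorems 1.1 and 1.3.

### 1.3 Technique overview

**Deleting instead of adding.** The phase experiment of [JSY+26] is expensive when each element is rarely present in the queried set. This is the situation of a forward greedy algorithm with a small budget. We instead start from the whole ground set and delete elements of small marginal value, so every experiment uses most of the current set.

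The experiment only sees marginals in randomly thinned contexts. We therefore apply the same thinning to the current set from time to time. Each element has only a small chance of being lost this way. After logarithmically many thinnings, a lower bound on the marginals holds for *all* remaining elements with high probability.

**Paying for $k$ errors instead of $n$.** For gross substitutes, an accurate deletion lowers the value of the best $k$-subset by at most $\delta$. Summing this over $n$ deletions is too costly. In the analysis, we keep a random half of the ground set in reserve. Only $k$ other elements, in expectation, can improve on the reserve, and only their deletion costs anything. Recursing on the reserve gives total error $O(\delta k\log(n/\delta))$.

**Imposing the matroid.** We put prices on the elements and raise them on overloaded flats. Gross substitutability makes the Gaussian smoothing of the buyer's utility smooth in the $\ell_\infty$ norm, so polylogarithmically many updates suffice. The sets demanded along the way form a small ground set, on which an auction finds an integral solution. A scaling argument then turns additive error into relative error.

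### 1.4 Paper structure

Section 2 fixes the model and collects known facts. Section 3 proves Theorem 1.4. Sections 4 and 5 give additive guarantees under a cardinality bound and under a matroid. Section 6 proves Theorem 1.1, Corollary 1.2 and Theorem 1.3. Section 7 proves the quantum lower bounds.

## 2 Preliminaries and oracle model

### 2.1 Gross substitutes and matroids

Assume $n\ge2$. For $p\in\mathbb R^N$, write $p(S)=\sum_{e\in S}p(e)$. The contraction of $g$ by $B$ is $g(S\mid B)=g(S\cup B)-g(B)$.

We call $g:2^N\to\mathbb R$ *GS* if $g(\varnothing)=0$ and, for all $X,Y$ and $e\in X\setminus Y$,

$$g(X)+g(Y)\le\max\Big\{g(X-e)+g(Y+e),\ \max_{a\in Y\setminus X}\big[g(X-e+a)+g(Y+e-a)\big]\Big\}.\tag{2.1}$$

This is $\mathrm M^\natural$-concavity, which is equivalent to the price definition [FY03]. It does not include monotonicity. We use four published facts.

- **(G1)** GS functions are submodular. The class contains matroid rank functions and unit-demand valuations. It is closed under restriction, contraction, positive scaling, direct sums and addition of linear functions [Mur03, Chapter 6].
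- **(G2)** For each integer $k\ge0$, the function $u(p)=\max_{|D|\le k}(g(D)-p(D))$ satisfies $u(p\vee q)+u(p\wedge q)\le u(p)+u(q)$. Indeed, a cardinality bound preserves $\mathrm M^\natural$-concavity, and the conjugate of an $\mathrm M^\natural$-concave function is submodular [Mur03, Chapters 6 and 8].
- **(G3)** For $I\subseteq X\setminus Y$, there is $J\subseteq Y\setminus X$ with $|J|\le|I|$ and $g(X)+g(Y)\le g((X\setminus I)\cup J)+g((Y\setminus J)\cup I)$ [Mur18].
- **(G4)** If $I$ maximizes $g$ over the bases of a matroid, there is $p\in\mathbb R^N$ such that $I$ maximizes $g-p$ over all sets and maximizes $p$ over the bases [Mur03, Theorem 8.17].

For a matroid with rank function $r$ and for $p\ge0$, the greedy algorithm gives

$$\rho(p):=\max_{I\text{ independent}}p(I)=\int_0^\infty r(\{e:p(e)\ge t\})\,dt.\tag{2.2}$$

A matroid of rank at most $k$ has at most $(n+1)^k$ flats, since each flat is spanned by at most $k$ elements.

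### 2.2 Oracle model and conventions

Values have a public finite exact encoding. A query applies $|S\rangle|z\rangle\mapsto|S\rangle|z\oplus\operatorname{enc}f(S)\rangle$, and it may address infeasible sets. Unitaries between queries, classical computation and classical randomness are free.

Suppose $h$ is obtained from $f$ by contraction, scaling and adding a known linear function. Computing and uncomputing a value implements $|S\rangle\mapsto e^{\mathrm i\omega h(S)}|S\rangle$ with two queries, for any real $\omega$.

Every optimization routine below has a fixed query cap and returns a feasible set, even if its input violates its hypotheses. Repeating it $O(\log(1/\beta))$ times and keeping the best output reduces its failure probability to $\beta$. Whenever we call such a routine, we take $\beta$ to be a sufficiently small constant divided by the number of calls.

## 3 A quantum reverse-greedy ordering

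### 3.1 Algorithm description

For $w>0$, define the trapezoid

$$\varphi(x)=2\big(1-|x|/(2w)\big)_+-\big(1-|x|/w\big)_+ .$$

It equals $1$ on $[0,w]$, decreases on $[w,2w]$, and vanishes on $[2w,\infty)$. Given a set function $h$, a set $Z$ and $0<\gamma\le1/2$, the *score* of $e\in Z$ is

$$s_e(Z)=\mathbb E\,\varphi\big(h(e\mid T)\big),$$

where $T$ contains each element of $Z-e$ independently with probability $1-\gamma$.

Set

$$w=\delta/2,\qquad J=\lceil2/w\rceil,\qquad P=\lceil\log_2(3Jn/\delta)\rceil,\qquad\gamma=\frac{\delta}{3J(P+1)}.$$

> **Algorithm 1. $\mathsf{Order}(g,X,\delta)$.**
>
> Start with $Z=X$. For each *level* $j=0,\dots,J-1$, put $\tau=-1+jw$ and $h(S)=g(S)-\tau|S|$. Perform $P$ *passes* of the following steps.
>
> 1. Set $A\gets Z$.
> 2. Repeat $\lceil3/\gamma\rceil$ times:
>    - compute estimates $\hat s_e$ of all scores $s_e(Z)$ to within $1/8$;
>    - set $A\gets\{e\in A\cap Z:\hat s_e\ge1/4\}$;
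>    - delete each element of $A$ from $Z$ independently with probability $\gamma$.
> 3. Delete each element of $Z$ independently with probability $\gamma$.
>
> Output the elements in order of deletion, breaking ties arbitrarily. Append any elements that remain.

### 3.2 Analysis of the ordering

The estimator is a variant of those in [JSY+26, Lemmas 4.1 and 6.3]. It is the only quantum step in our algorithms.

**Lemma 3.1.** *All scores can be estimated to within $1/8$, with failure probability at most $\beta$, using $O(\gamma^{-1}\log(n/\beta))$ queries.*

*Proof.* Prepare $\bigotimes_{e\in Z}(\sqrt\gamma\,|0\rangle+\sqrt{1-\gamma}\,|1\rangle)$, apply the phase $e^{\mathrm i\omega h(S)}$, and measure every qubit in the Pauli-$X$ basis. Pairing the basis states $T$ and $T+e$ shows that the $\pm1$ outcome at $e$ has mean

$$2\sqrt{\gamma(1-\gamma)}\;\mathbb E_T\cos\big(\omega\,h(e\mid T)\big).$$

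The triangle $(1-|x|/a)_+$ is the characteristic function of the probability density $(1-\cos a\omega)/(\pi a\omega^2)$. Draw $\omega$ from this density and divide the outcomes by $2\sqrt{\gamma(1-\gamma)}$. For every $e$, this gives an unbiased estimate of $\mathbb E(1-|h(e\mid T)|/a)_+$ with magnitude at most $\gamma^{-1/2}$. Use $a=w$ and $a=2w$, average independent repetitions, and apply Hoeffding's inequality with a union bound. ∎

*Proof of Theorem 1.4.* Choose $\beta$ so that some estimate is wrong with probability at most $\delta/3$. We analyze the process in which every wrong estimate is replaced by the true score. It agrees with the algorithm outside this event.

Consider a level that starts with the invariant

$$g(a\mid Z-a)\ge\tau\quad\text{for all }a\in Z.\tag{3.1}$$

The first level satisfies it. Deletions only increase marginals, so (3.1) persists throughout the level. All marginals of $h$ within $Z$ are therefore nonnegative. Since $\varphi$ is nonincreasing on $[0,\infty)$, every score is nonincreasing during the level.

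*The invariant advances.* Call $e$ *low* if $e\in Z$ and $h(e\mid Z-e)\le w$. Fix $e$ and condition on the history before a pass. The probability that $e\in A\cap Z$ at the end of step 2 is at most $(1-\gamma)^{3/\gamma}<1/8$.

If instead $e\in Z\setminus A$, then one of its estimates was below $1/4$, so its current score is below $3/8$. Step 3 leaves exactly the random context used to define that score. As $\varphi=1$ on $[0,w]$, the element is then low with probability at most $3/8$.

Thus $e$ is low after the pass with conditional probability at most $1/2$. An element that is not low never becomes low within the level. Hence some element is low after $P$ passes with probability at most $n2^{-P}\le\delta/(3J)$. If none is, all remaining marginals exceed $\tau+w$, which gives (3.1) for the next level. After the last level it gives $Z=\varnothing$.

*Each element is usually accurate.* Suppose a batch of deletions changes $Z$ to $Z'$ and removes $e$, and suppose $h(e\mid Z'-e)<2w$. For any order of the batch, the marginal of $e$ at its deletion is below $\tau+2w=\tau+\delta$. By (3.1), $e$ is accurate.

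Call an iteration of step 2 *critical* for $e$ if $e$ belongs to the updated set $A$ and $h(e\mid Z'-e)\ge2w$. This event is determined before the coin of $e$ is revealed. After a critical iteration, either $e$ is gone or its score is zero for the rest of the level. In the second case it never again survives an update of $A$.

There is therefore at most one critical iteration per level, and it deletes $e$ with probability $\gamma$. Step 3 deletes $e$ with total probability at most $P\gamma$ per level. Over all levels these risks sum to at most $J(P+1)\gamma=\delta/3$. Adding the failure probabilities of the estimates and of the invariant gives $\delta$.

The number of queries is $O(JP\gamma^{-2}\log(n/\delta))=O(\delta^{-5}\log^4(n/\delta))$. ∎

## 4 Additive approximation under a cardinality bound

Let $g$ be GS with marginals in $[-1,1]$, and let $k\ge1$. Define

$$\Phi(X)=\max\{g(D):D\subseteq X,\ |D|\le k\}.$$

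This function is monotone, and its marginals are at most $1$. It is submodular by (G2), applied to prices that are zero on $X$ and very large elsewhere.

### 4.1 Algorithm description

Given $0<\theta\le1/2$, put $\delta=c\theta/\log(n/\theta)$ and $L=\lceil\log_2(n/\delta)\rceil$. The absolute constant $c$ is small enough that $(4L+2)\delta\le\theta/3$.

> **Algorithm 2. $\mathsf{Select}(g,k,\theta)$.**
>
> 1. Let $X_0=N$. For $0\le i<L$, form $X_{i+1}$ by keeping each element of $X_i$ independently with probability $1/2$.
> 2. For $0\le i<L$, let $Y_i$ consist of the last $\min\{k,|X_i|\}$ elements of a fresh run of $\mathsf{Order}(g,X_i,\delta)$. Put $U=\bigcup_iY_i$.
> 3. Run $\mathsf{Order}(g,U,\delta)$. Query each suffix whose size is at most $k$ and is a multiple of $\lceil\delta k\rceil$, including the empty suffix. Return the best one.

### 4.2 Analysis of the deletions

**Lemma 4.1.** *Let $e\in Z$ and $\tau=\min_{a\in Z}g(a\mid Z-a)$, and suppose $g(e\mid Z-e)\le\tau+\delta$. If $|Z|>k$ or $\tau\le0$, then $\Phi(Z-e)\ge\Phi(Z)-\delta$.*

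*Proof.* Let $O$ attain $\Phi(Z)$. We may assume $e\in O$. Apply (2.1) to $O$, $Z-e$ and $e$. If the maximum is attained by a swap with $a\in Z\setminus O$, then

$$g(O-e+a)\ge g(O)+g(a\mid Z-a)-g(e\mid Z-e)\ge g(O)-\delta .$$

Otherwise $g(O-e)\ge g(O)-\tau-\delta$, which suffices when $\tau\le0$. When $|Z|>k$, choose any $a\in Z\setminus O$. Submodularity gives $g(a\mid O-e)\ge\tau$, so again $g(O-e+a)\ge g(O)-\delta$. ∎

**Proposition 4.2.** *Algorithm 2 makes $O(\theta^{-5}\log^{10}(n/\theta))$ queries. It returns $D$ with $|D|\le k$, and $g(D)\ge\Phi(N)-\theta k$ with probability at least $2/3$.*

*Proof.* Fix $i$, condition on $X_i$, and let

$$V=\{e\in X_i\setminus X_{i+1}:\Phi(e\mid X_{i+1})>0\}.$$

We first show $\mathbb E|V|\le k$ by a sampling argument of the kind used in [Cla95, KKT95]. The event $\Phi(e\mid X_{i+1}-e)>0$ is independent of the fair coin of $e$. Thus $\mathbb E|V|$ equals the expected number of $e\in X_{i+1}$ with $\Phi(X_{i+1}-e)<\Phi(X_{i+1})$. Each such element lies in every optimal subset of $X_{i+1}$, so there are at most $k$ of them.

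Now also condition on $X_{i+1}$. Follow $\Phi(Z\cup X_{i+1})$ while the ordering shrinks $Z$ from $X_i$ to $Y_i$. Deleting an element of $X_{i+1}$ changes nothing. Deleting another element $e$ costs

$$\Phi\big(e\mid(Z-e)\cup X_{i+1}\big)\le\min\{\Phi(e\mid Z-e),\ \Phi(e\mid X_{i+1})\}.$$

This cost is zero unless $e\in V$. It is at most $\delta$ if $e$ is accurate, by Lemma 4.1, and it is always at most $1$. Theorem 1.4 bounds its expectation by $2\delta$. Hence

$$\mathbb E\big[\Phi(X_i)-\Phi(Y_i\cup X_{i+1})\big]\le2\delta k .$$

By monotonicity and submodularity, adjoining $Y_0\cup\dots\cup Y_{i-1}$ to both arguments cannot increase this difference. Summing over $i$ and using $\mathbb E|X_L|\le\delta$ gives

$$\mathbb E[\Phi(N)-\Phi(U)]\le2L\delta k+\delta .$$

In step 3, let $Y$ be the longest suffix with $|Y|\le k$ and $g(a\mid Y-a)\ge0$ for all $a\in Y$. Then $g$ is monotone on $Y$, so $g(Y)=\Phi(Y)$. Every earlier deletion satisfies $|Z|>k$ or $\tau\le0$. Lemma 4.1 and Theorem 1.4 therefore give

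$$\mathbb E[\Phi(U)-g(Y)]\le2\delta\,\mathbb E|U|\le2L\delta k .$$

Some queried suffix differs from $Y$ by at most $\delta k$ elements. The nonnegative loss $\Phi(N)-g(D)$ thus has mean at most $(4L+2)\delta k\le\theta k/3$, and Markov's inequality applies. The cost is that of $L+1$ orderings and $O(1/\delta)$ further queries. ∎

## 5 Additive approximation under a matroid constraint

Let $g$ be GS with marginals in $[-1,1]$. Let $\mathcal M$ be a known matroid of rank at most $k$, where $k\ge1$, and let $G$ be the maximum of $g$ over its independent sets. Fix $0<\theta\le1/2$, and write

$$u(p)=\max_{|D|\le k}\big(g(D)-p(D)\big),\qquad u_U(p)=\max_{D\subseteq U}\big(g(D)-p(D)\big).$$

Weak duality gives $u(p)+\rho(p)\ge G$ for all $p\ge0$. We first find a small set $U$ for which $u_U$ nearly satisfies the same inequality. We then run an auction on $U$.

### 5.1 Algorithm description

The first algorithm is a Frank–Wolfe method [FW56] on a smoothed dual. For a sufficiently large absolute constant $C$, set

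$$\Lambda=C\log(n/\theta),\quad\sigma=\frac\theta\Lambda,\quad\eta=\frac{\theta^2}{2\Lambda^2},\quad\ell=\lceil8/\eta^2\rceil,\quad T_0=\lceil3/(\eta\theta)\rceil .$$

> **Algorithm 3. Collecting candidates.**
>
> Start with $p=0$ and $U=\varnothing$. Repeat the following $T_0$ times, then return $U$.
>
> 1. Draw independent $\xi^1,\dots,\xi^\ell\sim\mathcal N(0,\sigma^2I)$. If some $\|\xi^i\|_\infty>\theta$, return $\varnothing$.
> 2. For each $i$, apply $\mathsf{Select}$ to $(g-p-\xi^i)/3$ to find $D^i$ with $|D^i|\le k$ and $(g-p-\xi^i)(D^i)\ge u(p+\xi^i)-\eta\theta k$. Add $D^i$ to $U$.
> 3. Put $x=\ell^{-1}\sum_i\mathbf 1_{D^i}$, and let $F$ be a flat minimizing $r(F)-x(F)$.
> 4. Set $p\gets(1-\eta)p+\eta\mathbf 1_F$.

The output has size $m\le k\ell T_0=k\operatorname{poly}(\log n,1/\theta)$. Put $T_1=\lceil2m/(\theta^2k)\rceil+1$ and $\kappa=\theta k/T_1$.

> **Algorithm 4. An ascending auction on $U$.**
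>
> Start with $p_1=0$ and $H_0=\varnothing$. For $t=1,2,\dots$:
>
> 1. To within $\kappa$, maximize $(g-p_t)(D)$ over sets $H_{t-1}\subseteq D\subseteq\{e\in U:p_t(e)\le1\}$. Call the result $D_t$.
> 2. Let $H_t$ be a basis of $D_t$ in $\mathcal M$ of maximum $p_t$-weight.
> 3. If $|D_t\setminus H_t|\le\theta k$, return $H_t$. Otherwise *reject* the elements of $D_t\setminus H_t$, and obtain $p_{t+1}$ by raising their prices by $\theta$.

Step 1 applies $\mathsf{Select}$ to $(g(\cdot\mid H_{t-1})-p_t)/2$, with cardinality bound $m$ and accuracy $\min\{1/2,\kappa/(2m)\}$. If $U$ is empty, the auction returns $\varnothing$.

An element is rejected at most $1/\theta+1\le2/\theta$ times, so the auction stops within $T_1$ rounds. Both algorithms therefore make $\operatorname{poly}(\log n,1/\theta)$ queries.

### 5.2 Analysis of the candidate set

Let $\tilde u(p)=\mathbb E\,u(p+\xi)$, where $\xi\sim\mathcal N(0,\sigma^2I)$. Note that $\mathbb E\|\xi\|_\infty\le\sigma\sqrt{2\ln(2n)}\le\theta$. The next lemma bounds a smoothed Hessian by its trace, a device familiar from online learning [ALST14].

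**Lemma 5.1.** *If $\|d\|_\infty\le1$, then $\tilde u(p+\eta d)+\tilde u(p-\eta d)-2\tilde u(p)\le\eta\theta k$.*

*Proof.* Let $Q$ be the Hessian of $\tilde u$ at an arbitrary point $y$. Its off-diagonal entries are nonpositive by (G2), and $\mathbf 1^{\mathsf T}Q\mathbf 1\ge0$ by convexity. Hence $\sum_{e\ne e'}|Q_{ee'}|\le\operatorname{tr}Q$, and $d^{\mathsf T}Qd\le2\operatorname{tr}Q$.

Almost everywhere, $-\nabla u$ is the incidence vector of a set of size at most $k$. Gaussian integration by parts gives

$$\operatorname{tr}Q=\sigma^{-2}\,\mathbb E\langle\xi,\nabla u(y+\xi)\rangle\le\theta k/\sigma^2 .$$

The second difference is therefore at most $2\eta^2\theta k/\sigma^2=\eta\theta k$. ∎

**Lemma 5.2.** *With probability at least $5/6$, the output of Algorithm 3 satisfies*

$$u_U(q)+\rho(q)\ge G-7\theta k\qquad\text{for all }q\in[0,1]^N .$$

*Proof.* Fix an iteration and condition on its starting point $p\in[0,1]^N$. For a fixed flat $F$, put $d=\mathbf 1_F-p$ and

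$$\Xi_F=\frac1\ell\sum_{i=1}^\ell\big[u(p-\eta d+\xi^i)-u(p+\xi^i)\big].$$

The function $u$ is $\sqrt k$-Lipschitz in Euclidean norm. Thus $\Xi_F$ is $2\sqrt{k/\ell}$-Lipschitz in $(\xi^1,\dots,\xi^\ell)$. By Gaussian concentration, it exceeds its mean by more than $\eta\theta k$ with probability at most

$$\exp\big(-\ell\eta^2\theta^2k/(8\sigma^2)\big)\le e^{-\Lambda^2k}.$$

Take a union bound over the $T_0$ iterations and the at most $(n+1)^k$ flats. Step 1 aborts with probability at most $2n\ell T_0e^{-\Lambda^2/2}$. For large $C$, with probability at least $5/6$ none of these events occurs and all calls to $\mathsf{Select}$ succeed. Assume this from now on.

Let $F$ be the flat chosen in step 3. Evaluating at $D^i$ gives

$$u(p-\eta d+\xi^i)\ge u(p+\xi^i)-\eta\theta k+\eta\,d(D^i).$$

Averaging over $i$ yields $\eta\langle x,d\rangle\le\tilde u(p-\eta d)-\tilde u(p)+2\eta\theta k$. By Lemma 5.1,

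$$\tilde u(p+\eta d)-\tilde u(p)\le-\eta\langle x,d\rangle+3\eta\theta k .$$

Convexity gives $\rho(p+\eta d)-\rho(p)\le\eta(r(F)-\rho(p))$. The potential $\tilde u+\rho$ therefore decreases by at least $\eta(\mathrm{gap}-3\theta k)$, where

$$\mathrm{gap}=\big[\rho(p)-\langle x,p\rangle\big]-\big[r(F)-x(F)\big].$$

The potential is nonnegative and is initially at most $2k$. Since $T_0\eta\theta k\ge3k$, some iteration has $\mathrm{gap}\le4\theta k$.

Consider that iteration. As $\|\xi^i\|_\infty\le\theta$, we have $g(D^i)-p(D^i)\ge u(p)-3\theta k$ for each $i$. Replacing a set $S$ by its span does not increase $r(S)-x(S)$. Hence (2.2) gives $\rho(q)-\langle x,q\rangle\ge r(F)-x(F)$ for all $q\in[0,1]^N$. Since every $D^i$ lies in $U$,

$$\begin{aligned}u_U(q)+\rho(q)&\ge\frac1\ell\sum_ig(D^i)+\rho(q)-\langle x,q\rangle\\&\ge\frac1\ell\sum_ig(D^i)+\rho(p)-\langle x,p\rangle-4\theta k\\&\ge u(p)+\rho(p)-7\theta k\ \ge\ G-7\theta k.\qquad∎\end{aligned}$$

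### 5.3 Analysis of the auction

**Lemma 5.3.** *Suppose every call in Algorithm 4 succeeds and the auction stops in round $t$. Then $g(H_t)\ge u_U(p_t)+\rho(p_t)-3\theta k$.*

*Proof.* *The buyer's errors only add.* The cost of forcing a set $H\subseteq U$ into the demand is

$$c(p,H)=u_U(p)-\max_{H\subseteq D\subseteq U}(g-p)(D).$$

For large $M$, the maximum equals $u_U(p-M\mathbf 1_H)-M|H|$. Suppose $p'\ge p$ and the two vectors agree on $H$. Applying (G2) on $U$, with bound $|U|$, to $p$ and $p'-M\mathbf 1_H$ gives

$$u_U(p')+u_U(p-M\mathbf 1_H)\le u_U(p)+u_U(p'-M\mathbf 1_H).$$

Equivalently, $c(p',H)\le c(p,H)$.

Let $E_t=u_U(p_t)-(g-p_t)(D_t)$. An element priced above $1$ has negative marginal surplus, so excluding it costs nothing. Thus $E_1\le\kappa$, and

$$E_{t+1}\le c(p_{t+1},H_t)+\kappa\le c(p_t,H_t)+\kappa\le E_t+\kappa .$$

It follows that $E_t\le T_1\kappa=\theta k$.

*The held set has nearly maximum price.* For $a\ge0$, let $F_t(a)$ be the span of $\{e\in D_t:p_t(e)\ge a\}$. Because $H_t$ has maximum weight, $\{e\in H_t:p_t(e)\ge a\}$ is a basis of this flat. These elements belong to $D_{t+1}$ at unchanged prices, so $F_t(a)\subseteq F_{t+1}(a)$.

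An element with $p_t(e)\ge a+\theta$ was last rejected at a price of at least $a$, so it lies in $F_t(a)$. An independent set therefore has at most $|\{e\in H_t:p_t(e)\ge a\}|$ elements of price at least $a+\theta$. Integrating over $a$ gives $\rho(p_t)\le p_t(H_t)+\theta k$.

Finally, marginals are at most $1$ and $|D_t\setminus H_t|\le\theta k$. Hence

$$g(H_t)\ge g(D_t)-\theta k\ge u_U(p_t)+p_t(D_t)-2\theta k\ge u_U(p_t)+\rho(p_t)-3\theta k.\qquad∎$$

**Proposition 5.4.** *With $\operatorname{poly}(\log n,1/\theta)$ queries, Algorithms 3 and 4 return an independent set $H$ that satisfies $g(H)\ge G-10\theta k$ with probability at least $2/3$.*

*Proof.* Let $q=p_t\wedge\mathbf 1$ for the final round $t$. An element of price at least $1$ never increases the surplus, so $u_U(q)=u_U(p_t)$. Also $\rho(q)\le\rho(p_t)$. Combine Lemmas 5.2 and 5.3. ∎

## 6 The complete algorithm

The error in Proposition 5.4 scales with $k$ times the largest singleton value, which can far exceed $\mathrm{OPT}$. We remove this dependence by committing to valuable elements one scale at a time, in the spirit of scaling algorithms for approximate matching [DP14].

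### 6.1 Algorithm description

For monotone GS $f$, a matroid, and an independent set $A$, define

$$W_A(\lambda)=\max\{f(I)-\lambda|I|:I\supseteq A\text{ independent}\},\qquad W=W_\varnothing .$$

The function $W$ is convex, nonincreasing and nonnegative. Thus, for $a,s>0$,

$$W(\lambda)-W(\lambda+s)\le\frac sa\,W(\lambda-a).\tag{6.1}$$

Suppose all singleton values are at most $V$, and let $0<s,\lambda\le V$. The routine $\mathsf{Surplus}(\lambda,s)$ considers $k=1,2,4,\dots$ up to $2n$. For each $k$, it applies Proposition 5.4 to $(f-\lambda|\cdot|)/V$ and the matroid truncated to rank at most $k$, with accuracy $s/(20V)$. It returns the best output $T$, allowing $T=\varnothing$.

If a nonempty set $I$ attains $W(\lambda+s)$, some tested $k$ satisfies $|I|\le k<2|I|$. That run loses at most $sk/2\le s|I|$. On success, therefore,

$$f(T)-\lambda|T|\ge W(\lambda+s)\ge0 .\tag{6.2}$$

The routine makes $\operatorname{poly}(\log n,V/s)$ queries.

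> **Algorithm 5. $\mathsf{Stage}(V,\varepsilon,\theta)$.**
>
> The input instance has all singleton values at most $V$. Put $\mu=V/16$, $\lambda=\varepsilon\mu$, $L=\lceil\log_2(8n)\rceil$ and $s=\mu/L$.
>
> 1. Let $S=\mathsf{Surplus}(\lambda,\theta\lambda)$.
> 2. Let $A=\mathsf{Surplus}(\mu,\theta\mu)$, run on the restriction to $S$.
> 3. Start with $C=\varnothing$. For $t=1,\dots,L$, run $\mathsf{Surplus}(4\mu+2ts,s)$ with both $f$ and the matroid contracted by $A\cup C$. Add its output to $C$.
> 4. Return the independent set $A\cup C$.

Step 1 optimizes at a much smaller price than $V$, and step 2 keeps only the valuable part of that solution. Step 3 eliminates the large marginals that remain.

### 6.2 Analysis of one stage

**Lemma 6.1.** *For every independent set $A$ and every $\lambda\ge0$,*

$$W(0)-W_A(0)\le W(\lambda)-W_A(\lambda)+\lambda|A| .$$

*Proof.* We first check that, for any GS function $g$, the sequence

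$$v(j)=\max\{g(I):I\text{ independent},\ |I|=j\}$$

is concave. Let $I_-,I,I_+$ attain $v(j-1),v(j),v(j+1)$. Take $p$ from (G4) for $I$ and the rank-$j$ truncation. Moving a suitable element from $I_+$ to $I_-$ gives two independent $j$-sets, so $p(I_-)+p(I_+)\le2p(I)$. Since $I$ maximizes $g-p$ over all sets, $v(j-1)+v(j+1)\le2v(j)$.

Now let $A=\{e\}$. For all but finitely many $t$, the maximizers of $f(I)-t|I|$ among independent sets containing $e$ have a common size $a$. Likewise, the maximizers among independent sets avoiding $e$ have a common size $b$.

Add a linear term on $e$ that makes these two maxima equal. The resulting function is GS, and its independent maximizers have exactly the sizes $a$ and $b$. Concavity forces $|a-b|\le1$.

For almost every $t$, we have $W_A'(t)=-a$ and $W'(t)\in\{-a,-b\}$. Hence $W-W_A$ is $1$-Lipschitz. For general $A$, force its elements one at a time and apply this argument in the successive contractions. Then $W-W_A$ is $|A|$-Lipschitz. ∎

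**Lemma 6.2.** *Suppose all calls in Algorithm 5 succeed, and let $B=A\cup C$.*

1. *Every $e\notin B$ with $B+e$ independent satisfies $f(e\mid B)\le V/2$.*
2. *$W_B(0)\ge(1-49\theta)W(0)-\varepsilon f(B)$.*

*Proof.* For the first claim, put $\lambda_t=4\mu+2ts$. Let $W^t$ be the function $W$ of the contracted instance after $t$ iterations of step 3. The set found in iteration $t$ can be combined with any independent set of the next contraction. By (6.2) and (6.1),

$$W^t(\lambda_t)\le W^{t-1}(\lambda_t)-W^{t-1}(\lambda_t+s)\le\tfrac12W^{t-1}(\lambda_{t-1}).$$

Thus $W^L(6\mu)\le2^{-L}nV\le2\mu$. Every feasible singleton of the last contraction consequently has value at most $8\mu=V/2$.

For the second claim, put $\Delta=\theta W(0)$, $f'=f(\cdot\mid A)$ and $S'=S\setminus A$. Applying (6.1) and (6.2) to steps 1, 2 and 3 gives

$$f(S)-\lambda|S|\ge W(\lambda)-\Delta,\tag{6.3}$$

$$f(A)\ge\mu|A|,\qquad f'(R)\le\mu|R|+\Delta\quad\text{for all }R\subseteq S',\tag{6.4}$$

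$$f'(C)\ge4\mu|C|.\tag{6.5}$$

Since $A\subseteq S$, inequality (6.3) implies $W(\lambda)-W_A(\lambda)\le\Delta$. Lemma 6.1 and (6.4) then give

$$W_A(0)\ge W(0)-\Delta-\varepsilon f(A).\tag{6.6}$$

We next show that $C$ is small. By matroid augmentation, there is $S''\subseteq S'\setminus C$ such that $A\cup C\cup S''$ is independent and $|S'\setminus S''|\le|C|$. Subadditivity and (6.4) give

$$f'(S'')\ge f'(S')-\mu|C|-\Delta .$$

Apply (G3) to $f'$ with $X=I=C$ and $Y=S''$. Together with monotonicity, it gives $J\subseteq S''$ with $|J|\le|C|$ and

$$f'(C\cup S'')\ge f'(C)+f'(S'')-f'(J)\ge f'(S')+2\mu|C|-2\Delta ,$$

where the last step uses (6.4) and (6.5).

The set $A\cup C\cup S''$ has at most $|S|+|C|$ elements, and $\lambda\le\mu$. Its surplus at price $\lambda$ therefore exceeds that of $S$ by at least $\mu|C|-2\Delta$. By (6.3), $\mu|C|\le3\Delta$, so $V|C|\le48\Delta$.

Take a set attaining $W_A(0)$. By augmentation, we can insert $C$ after discarding at most $|C|$ elements outside $A$. Each discarded element costs at most $V$, and insertion does not decrease $f$. Hence $W_B(0)\ge W_A(0)-48\Delta$. Combining this with (6.6) and $f(A)\le f(B)$ proves the claim. ∎

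### 6.3 Approximation guarantee and query count

*Proof of Theorem 1.1.* Delete the loops of $\mathcal M$, and let $V_0$ be the value of the remaining ground set. Then $V_0$ bounds every singleton value, and $V_0\le n\,\mathrm{OPT}$. If $V_0=0$, return $\varnothing$.

Put $K=\lceil\log_2(n^2/\varepsilon)\rceil$, $\theta=\varepsilon/(49K)$ and $I_0=\varnothing$. For $j=0,\dots,K-1$, contract $I_j$ in both $f$ and $\mathcal M$, and delete the resulting loops of the matroid. Run $\mathsf{Stage}(2^{-j}V_0,\varepsilon,\theta)$ and add its output to $I_j$ to form $I_{j+1}$. Return $I_K$, which is always independent.

With probability at least $2/3$, all calls succeed. The first part of Lemma 6.2 then supplies the singleton bound required by each stage. Let $\mathrm{OPT}_j$ be the best value of an independent superset of $I_j$. The second part gives

$$\mathrm{OPT}_{j+1}\ge\mathrm{OPT}_j-49\theta\,\mathrm{OPT}-\varepsilon\big(f(I_{j+1})-f(I_j)\big).$$

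Summing yields $\mathrm{OPT}_K\ge(1-2\varepsilon)\mathrm{OPT}$. On the other hand,

$$\mathrm{OPT}_K\le f(I_K)+n2^{-K}V_0\le f(I_K)+\varepsilon\,\mathrm{OPT}.$$

Thus $f(I_K)\ge(1-3\varepsilon)\mathrm{OPT}$. There are $O(K\log n)$ calls to $\mathsf{Surplus}$, and each has $V/s\le\operatorname{poly}(\log n,1/\varepsilon)$. Replacing $\varepsilon$ by $\varepsilon/3$ completes the proof. ∎

*Proof of Corollary 1.2.* Use the bidder–item pairs as the ground set. The direct sum of the valuations is monotone and GS. Assigning each item at most once is a known partition matroid. A query to the direct sum takes $O(1)$ queries to each bidder, so Theorem 1.1 applies. ∎

### 6.4 Finding an exact basis

*Proof of Theorem 1.3.* Maintain an independent set $B$, initially empty. Let $g$ be the rank function contracted by $B$, and query the remaining rank $k$. If $k=0$, return $B$.

Otherwise run $\mathsf{Select}(g,k,1/2)$. It returns $D$ with $|D|\le k$, and $g(D)\ge k/2$ with probability at least $2/3$. Run $\mathsf{Order}(g,D,1/16)$ and find the longest independent suffix $Y$ by binary search. Add $Y$ to $B$, which preserves independence.

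While the current suffix is dependent, its minimum marginal is zero. An accurate deletion then has marginal zero too, because ranks are integers. Hence $g(D)-|Y|$ is at most the number of inaccurate elements, whose mean is at most $k/16$. By Markov's inequality, $|Y|\ge k/4$ with probability at least $\frac23\cdot\frac34=\frac12$.

Therefore $O(\log n)$ iterations suffice with probability at least $2/3$. Each costs $O(\log^{10}n)$ queries by Proposition 4.2.

For the classical bound, choose a uniformly random $H\subseteq N$ and use the rank function $S\mapsto|S\cap H|$. Its only basis is $H$. A deterministic algorithm with $Q$ queries has at most $(n+1)^Q$ possible outputs, so it succeeds with probability at most $(n+1)^Q2^{-n}$. Averaging over the seed of a randomized algorithm gives $Q=\Omega(n/\log n)$. ∎

## 7 Quantum query lower bounds

### 7.1 Dependence on the accuracy

*Proof of Theorem 1.5(1).* Let $m=\min\{n,\lfloor1/(3\varepsilon)\rfloor\}\ge2$. Elements outside $[m]$ contribute nothing. For $j\in\{0,1,\dots,m\}$ and $S\subseteq[m]$, define

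$$f_j(S)=\sum_{i\in S}2i+\max_{i\in S}\big(2(m-i)+\mathbf 1[i=j]\big),$$

where the empty maximum is zero. This is a nonnegative linear function plus a unit-demand valuation, so it is monotone and GS.

For $j\ge1$, the singleton $\{j\}$ has value $2m+1$ and every other singleton has value at most $2m$. Since $\varepsilon(2m+1)<1$, a successful algorithm must output $\{j\}$.

Moreover, $f_j(S)\ne f_0(S)$ only if $j=\min S$. For uniform $j\in[m]$, each fixed query address thus disagrees with $f_0$ with probability at most $1/m$. By the hybrid argument [BBBV97], in the form of [JSY+26, Lemma 10.1], replacing $f_0$ by $f_j$ in a $Q$-query algorithm raises the average probability of outputting $\{j\}$ by at most $2Q/\sqrt m$. Hence $2/3\le1/m+2Q/\sqrt m$, and $Q\ge\sqrt m/12$. ∎

### 7.2 An unknown constraint

*Proof of Theorem 1.5(2).* An instance is a pair $z=(x,j)\in\{0,1\}^n\times[n]$. For $b\in\{0,1\}$, put $N_b=\{i:x_i=b\}\cup\{j\}$. The objective is $\mathbf 1[S\cap N_0\ne\varnothing]$, and the constraint has rank function $\mathbf 1[S\cap N_1\ne\varnothing]$. The only independent set of positive value is $\{j\}$.

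We use the spectral adversary method [BSS03]. Assume $n\ge32$ and set $\nu=n^{-1/2}$. Choose $z$ uniformly. Form $z'=(x',j')$ by flipping each bit of $x$ with probability $\nu$ and choosing $j'$ afresh. The corresponding symmetric Markov operator is $\Gamma=T\otimes E$, where $T$ applies the bit flips and $E$ averages over $[n]$.

A query $(S,b)$ returns zero exactly when $x_i\ne b$ for all $i\in S$ and $j\notin S$. Let $P_1$ and $P_2$ project onto these two conditions. Put $P=P_1\otimes P_2$ and $s=|S|$. From $I-P=(I-P_1)\otimes I+P_1\otimes(I-P_2)$, we obtain

$$\|P\Gamma(I-P)\|\le\|P_1T(I-P_1)\|+\|P_1TP_1\|\,\|P_2E(I-P_2)\| .$$

The product form of $T$ gives

$$\|P_1T(I-P_1)\|^2=\big((1-\nu)^2+\nu^2\big)^s-(1-\nu)^{2s}\le s\nu^2(1-\nu)^{s-1}\le\nu .$$

The second term is at most $(1-\nu)^s\sqrt{s/n}\le(\nu n)^{-1/2}$. Hence $\|P\Gamma(I-P)\|\le2n^{-1/4}$.

Purify the algorithm, and let $\psi_z^t$ be its state on instance $z$ after $t$ queries. Put $\Pi_t=\mathbb E\langle\psi_z^t|\psi_{z'}^t\rangle$, so that $\Pi_0=1$. A query changes an inner product only on addresses where the two instances give different answers.

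For the address $(S,b)$, the restriction of $\Gamma$ to such pairs is $P\Gamma(I-P)+(I-P)\Gamma P$, whose norm is $\|P\Gamma(I-P)\|$. This address therefore changes $\Pi_t$ by at most $4n^{-1/4}$ times its mean squared amplitude. Summing over addresses gives $|\Pi_{t+1}-\Pi_t|\le4n^{-1/4}$.

If $j\ne j'$, the two instances require different outputs, so the final states have overlap at most $2\sqrt2/3$. Thus $\Pi_Q\le2\sqrt2/3+1/n<0.98$, and $Q=\Omega(n^{1/4})$. ∎
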